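# Existence of Overtaking Optimal Solutions in Weighted Sobolev Spaces: A Transfinite Criterion and Its Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider infinite horizon optimal control problems in weighted Sobolev spaces with continuous data, control-affine dynamics, a compact convex control set and an integrand convex in the control. No majorant for the state and no growth condition are assumed, so costs may diverge and optimality is understood in the overtaking sense. We prove a necessary and sufficient condition for existence. It rests on a transfinite recursion that produces countably many finite horizon value functions as benchmarks. It follows that the initial states with an overtaking optimal solution form a difference of two analytic sets, and that optimal solutions have a universally measurable selection. This is exact: every such difference in $[0,1]$ occurs along a curve of initial states of one multi-sector resource allocation model. For weak overtaking optimality the corresponding set is analytic. In a second model, which carries a no-Ponzi condition, the universal measurability of that set is independent of ZFC.

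**Keywords** Infinite horizon · Optimal control · Existence theorem · Overtaking optimality · Weighted Sobolev spaces · Analytic sets

## 1 Introduction

Existence theorems for infinite horizon problems usually require the tails of the objective to be uniformly small from one side, see [1–3]. In weighted Sobolev spaces, Lykina [4] obtains this from a growth condition on the integrand and a state constraint $|x(t)|\le\beta(t)$. She points out that the majorant $\beta$ may be artificial and may change the solution. Without it, costs can diverge, as happens in the resource allocation model of [4, 5].

The accepted substitute for minimization is then overtaking optimality [6, 7]. Its existence theory, see [8–11], compares all processes with a reference cost supplied by a steady state, a turnpike or a Hamilton–Jacobi function, and gives sufficient conditions. We are not aware of a necessary and sufficient condition for general problems. The definition does not even show that the solvable initial states form a measurable set. It has the form "there is a process such that for all processes", and sets defined in this way need not be provably measurable.

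The main result of this paper, Theorem 3.1, is such a condition. We assume continuous data, control-affine dynamics, a compact convex control set and convexity in the control, and we assume nothing about the data at infinity. The theorem shows that reference costs can be generated from finite horizon value functions by a transfinite recursion whenever an optimal solution exists. Theorems 4.1, 5.1 and 5.2 then describe the set of solvable initial states as follows.

| | Weighted space, with any weakly closed constraints | Additional Borel constraints, e.g. a no-Ponzi condition |
|---|---|---|
| Overtaking | A difference of two analytic sets, and this is exact | Universally measurable, but not always such a difference |
| Weakly overtaking | Analytic | Of class $\Sigma^1_2$, and this is exact; universal measurability can be independent of ZFC |

The left column uses the reflexivity of the state space, which was one of the reasons for its choice in [4]. All examples are multi-sector versions of the model in [4, Sect. 5].

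Several tools are borrowed. Exhaustion by Baire's theorem is classical; our recursion is close to the derivatives in [12, Sect. 34] and [13]. Comparison of stages comes from the theory of inductive definitions [14]. Analytic sets and transfinite recursions have been used for scalar objectives in dynamic programming and gambling [15, 16]. The coding of a tape by a real number follows the piecewise affine machines of [17]. The contribution here is the treatment of the overtaking order, which is not given by a scalar objective.

Section 2 states the problem. Section 3 proves the criterion, and Sect. 4 derives the structure of the solvability sets. Section 5 treats resource allocation models, and Sect. 6 contains conclusions.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\mathbb R^+=[0,\infty[$ and $\mathbb Q^+=\mathbb Q\cap\mathbb R^+$. The space $C(\mathbb R^+)$ carries the topology of locally uniform convergence.

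**Definition 2.1** A *weight* is a continuous positive function on $\mathbb R^+$, and a *density* is an integrable weight. For a density $\nu$ and $1<p<\infty$, the space $L_p^n(\mathbb R^+,\nu)$ consists of the measurable $x:\mathbb R^+\to\mathbb R^n$ with $\int_0^\infty|x|^p\nu\,dt<\infty$. The space $W_p^{1,n}(\mathbb R^+,\nu)$ consists of those $x$ for which $x$ and $\dot x$ belong to $L_p^n(\mathbb R^+,\nu)$. Its norm is denoted by $\|x\|$.

Both spaces are separable and reflexive.

**Definition 2.2** A subset of a Polish space is *analytic* if it is a continuous image of a Polish space, and *coanalytic* if its complement is analytic. A subset of $X$ is of *class* $\Sigma^1_2$ if it is the projection of a coanalytic subset of $X\times Y$ with $Y$ Polish; one may always take $Y=[0,1]$. A set or map is *universally measurable* if it is measurable for the completion of every Borel probability measure.

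We use the following facts. For (F1)–(F4) see [12, Sects. 13, 14, 18, 21].

- **(F1)** Borel sets are analytic. Analytic sets are preserved by countable unions and intersections and by Borel images and preimages. Some analytic subset of $[0,1]$ is not coanalytic.
- **(F2)** Every analytic subset of $[0,1]^k$ is the projection of a $G_\delta$ subset of $[0,1]^{k+1}$.
- **(F3)** Analytic sets are universally measurable, and so are compositions of universally measurable maps. A Borel subset of a product has a universally measurable selection, defined on its projection (Jankov–von Neumann).
- **(F4)** A function on a Borel set whose graph is analytic is a Borel function.
- **(F5)** Under the axiom of constructibility, some $\Sigma^1_2$ subset of $[0,1]$ is not Lebesgue measurable (Gödel, see [18, Chap. 25]). Under Martin's axiom and the negation of the continuum hypothesis, all $\Sigma^1_2$ sets are universally measurable [19]. Each hypothesis is consistent with ZFC if ZFC is consistent.

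### 2.2 Infinite Horizon Optimal Control Problem

Let $\nu$ be a density, $\widetilde\nu$ a weight and $1<p<\infty$. The following assumption holds throughout.

**Assumption 2.1** *The set $U\subset\mathbb R^m$ is nonempty, compact and convex. The functions $A(t,\xi)$, $B(t,\xi)$ and $r(t,\xi,v)$ are continuous, and $r$ is convex in $v$.*

A *process* is a pair $w=(x,u)\in W_p^{1,n}(\mathbb R^+,\nu)\times L_p^m(\mathbb R^+,\nu)$ with

$$\dot x(t)=A(t,x(t))+B(t,x(t))u(t),\qquad u(t)\in U\quad\text{a.e. on }\mathbb R^+.\tag{1}$$

Its *cost profile* $J(w)\in C(\mathbb R^+)$ is the function

$$T\mapsto J_T(w):=\int_0^T r(t,x(t),u(t))\,\widetilde\nu(t)\,dt.\tag{2}$$

Weak convergence in $W_p^{1,n}(\mathbb R^+,\nu)$ implies uniform convergence on bounded intervals. Hence one can pass to the limit in the integral form of (1), and the set of processes is weakly sequentially closed, cf. [4, Sect. 4]. Each $J_T$ is weakly sequentially lower semicontinuous on this set, by the classical theorem for integrands convex in the control [20].

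We fix a nonempty Borel set $\mathcal A$ of processes, called *admissible*, and put $\mathcal A(\xi):=\{w\in\mathcal A: x(0)=\xi\}$. Some statements need a second assumption.

**Assumption 2.2** *The set $\mathcal A$ is weakly sequentially closed.*

**Definition 2.3** Put $\delta(w,w'):=\limsup_{T\to\infty}\,[J_T(w)-J_T(w')]$. A process $w\in\mathcal A(\xi)$ is

(a) *overtaking optimal* if $\delta(w,w')\le0$ for all $w'\in\mathcal A(\xi)$;

(b) *weakly overtaking optimal* if $\liminf_{T\to\infty}[J_T(w)-J_T(w')]\le0$ for all $w'\in\mathcal A(\xi)$.

The sets of those $\xi\in\mathbb R^n$ for which such a process exists are denoted by $S$ and $S_{\rm weak}$, respectively.

*Remark 2.1*

(a) Assumption 2.2 holds if all processes are admissible. It remains true under a constraint $|x(t)|\le\beta(t)$ or $\int_0^\infty|x|^p\nu\,dt\le D$. Terminal conditions involving limits at infinity define Borel sets, which in general violate it.

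(b) Suppose that every admissible profile has a finite limit, as under the growth condition of [4]. Then both notions coincide with global optimality. Thus the problem of [4] is included, with or without its majorant.

(c) If $|A|+|B|\le C(1+|\xi|)$, then every locally absolutely continuous solution of (1) is a process for $\nu=e^{-\kappa t}$ with $\kappa$ large. So the classical setting is included for such dynamics.

The next lemma replaces the profiles by a continuous family.

**Lemma 2.1** *There are a Polish space $Z$, continuous maps $\iota:Z\to\mathbb R^n$ and $z\mapsto g_z\in C(\mathbb R^+)$, and processes $w_z\in\mathcal A(\iota(z))$ such that*

(i) *$J(w_z)\le g_z$ on $\mathbb R^+$ for every $z\in Z$;*

(ii) *for every $w\in\mathcal A(\xi)$ there is $z$ with $\iota(z)=\xi$ and $g_z=J(w)$.*

*Under Assumption 2.2, the space $Z$ can be chosen $\sigma$-compact.*

*Proof* The map $w\mapsto(x(0),J(w))$ is norm continuous, by dominated convergence. In the general case it therefore suffices to write $\mathcal A$ as a continuous image $z\mapsto w_z$ of a Polish space and to put $g_z=J(w_z)$.

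Under Assumption 2.2, the sets $\mathcal A_M:=\{w\in\mathcal A:\|x\|\le M\}$, $M\in\mathbb N$, are compact and metrizable in the weak topology. Their profiles vanish at $0$ and are equi-Lipschitz on bounded intervals. Hence the closure $Z_M$ of $\{(w,J(w)):w\in\mathcal A_M\}$ in $\mathcal A_M\times C(\mathbb R^+)$ is compact. Let $Z$ be the disjoint topological sum of the $Z_M$. Write $z=(w_z,g_z)$, and let $\iota(z)$ be the initial state of $w_z$. Then (ii) is clear, and (i) follows from lower semicontinuity. □

We fix such a space, using the second construction whenever Assumption 2.2 holds.

## 3 An Existence Criterion

The idea is to discard an open set of competitors when a single process eventually performs, up to $\varepsilon$, as well as the finite horizon value over that set. Discarding competitors raises the values over the remaining sets, so the step can be repeated.

Let $\mathcal O$ be a countable base of $Z$, and let $\mathbb I:=\mathcal O\times\{1,\frac12,\frac13,\dots\}$. We write $i=(O_i,\varepsilon_i)$. For $\xi\in\mathbb R^n$, $a\subset\mathbb I$ and $i\in\mathbb I$ put

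$$Z(\xi,a,i):=\{z\in O_i:\iota(z)=\xi\}\setminus\bigcup\{O_j: j\in a,\ \varepsilon_j=\varepsilon_i\},\tag{3}$$

$$V(\xi,a,i;T):=\inf\{g_z(T):z\in Z(\xi,a,i)\},\qquad\inf\emptyset=+\infty.\tag{4}$$

Let $\Gamma_\xi(a)$ be the set of all $i\in\mathbb I$ for which some $w\in\mathcal A(\xi)$ satisfies

$$J_T(w)\le V(\xi,a,i;T)+\varepsilon_i\quad\text{for all sufficiently large }T.\tag{5}$$

The operator $\Gamma_\xi$ is monotone with respect to inclusion. Hence the sets

$$a^0:=\emptyset,\qquad a^{\alpha+1}:=\Gamma_\xi(a^\alpha),\qquad a^\lambda:=\bigcup_{\alpha<\lambda}a^\alpha\quad(\lambda\text{ a limit ordinal})\tag{6}$$

increase, and they are constant from some countable ordinal on. Their final value $a^\infty$ is the least set $a$ with $\Gamma_\xi(a)\subset a$.

**Definition 3.1** The recursion (6) is called the *elimination* at $\xi$. It is *complete* if $a^\infty=\mathbb I$. In that case each $i$ has a *stage* $\alpha(i)$, defined by $i\in a^{\alpha(i)+1}\setminus a^{\alpha(i)}$, and a *benchmark*

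$$V_i(T):=V(\xi,a^{\alpha(i)},i;T).$$

**Theorem 3.1** *Let Assumption 2.1 hold, let $\mathcal A$ be Borel, and let $\xi\in\mathbb R^n$.*

(a) *The elimination at $\xi$ is complete if and only if there is a nonempty countable set $\mathcal C\subset\mathcal A(\xi)$ with $\inf_{w\in\mathcal C}\delta(w,w')\le0$ for every $w'\in\mathcal A(\xi)$. In that case, every $w\in\mathcal A(\xi)$ satisfies*

$$\sup_{w'\in\mathcal A(\xi)}\delta(w,w')=\sup_{i\in\mathbb I}\ \limsup_{T\to\infty}\,[J_T(w)-V_i(T)-\varepsilon_i].\tag{7}$$

(b) *A process $w\in\mathcal A(\xi)$ is overtaking optimal if and only if the elimination is complete and there are numbers $N_i\in\mathbb N$ with*

$$J_T(w)\le V_i(T)+2\varepsilon_i\qquad(i\in\mathbb I,\ T\ge N_i).\tag{8}$$

(c) *Let also Assumption 2.2 hold. Then $\xi\in S$ if and only if the elimination is complete and there are $M,N_i\in\mathbb N$ such that any finitely many of the inequalities (8) have a common solution $w\in\mathcal A(\xi)$ with $\|x\|\le M$.*

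*Proof* **Step 1.** Suppose that $\mathcal C$ exists and that some $i$ lies outside $a:=a^\infty$. Put $\varepsilon:=\varepsilon_i$ and

$$K:=\{z:\iota(z)=\xi\}\setminus\bigcup\{O_j:j\in a,\ \varepsilon_j=\varepsilon\}.$$

This set is closed. It is nonempty, since otherwise the right-hand side of (5) would be $+\infty$, which would give $i\in\Gamma_\xi(a)=a$.

By Lemma 2.1(i) and the property of $\mathcal C$, the set $K$ is covered by the countably many closed sets

$$\{z:\ J_T(w)\le g_z(T)+\varepsilon\ \text{ for all }T\ge N\},\qquad w\in\mathcal C,\ N\in\mathbb N.$$

By Baire's theorem, one of them contains a nonempty set $K\cap O$ with $O\in\mathcal O$. Then (5) holds for the index $(O,\varepsilon)$, which therefore belongs to $\Gamma_\xi(a)=a$. The definition of $K$ now gives $K\cap O=\emptyset$, a contradiction. So the elimination is complete.

**Step 2.** Suppose that the elimination is complete. By (5), for every $i$ there is $w_i\in\mathcal A(\xi)$ with

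$$J_T(w_i)\le V_i(T)+\varepsilon_i\quad\text{for all large }T.\tag{9}$$

We claim that, for every $w'\in\mathcal A(\xi)$ and $k\ge1$, there is an index $i$ with

$$\varepsilon_i=1/k\quad\text{and}\quad V_i\le J(w')\ \text{ on }\mathbb R^+.\tag{10}$$

Choose $z$ with $\iota(z)=\xi$ and $g_z=J(w')$. Among the indices with $\varepsilon_i=1/k$ and $z\in O_i$, take one of least stage. Then $z\in Z(\xi,a^{\alpha(i)},i)$, which proves (10).

By (9) and (10), the set $\mathcal C=\{w_i:i\in\mathbb I\}$ has the required property. Next, (9) shows that the $i$th term on the right of (7) is at most $\delta(w,w_i)$. Conversely, (10) shows that $\delta(w,w')$ exceeds the right-hand side of (7) by at most $1/k$, for every $k$. This proves (a).

**Step 3.** If $w$ is overtaking optimal, then Step 1 applies with $\mathcal C=\{w\}$, and (7) yields (8). Conversely, (8) and (10) give $\delta(w,w')\le2/k$ for all $w'$ and $k$. This proves (b).

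Under Assumption 2.2, each inequality in (8) defines a closed subset of the weakly compact set $\mathcal A_M\cap\mathcal A(\xi)$. So (c) follows from (b) and the finite intersection property. □

*Remark 3.1* By (a), completeness does not depend on the choice of $Z$ or $\mathcal O$. Under Assumption 2.2, the compactness argument of Step 3 also applies to the test (5). The whole criterion can then be expressed through costs over bounded intervals, and it requires no candidate for the optimal solution.

## 4 The Structure of the Solvability Sets

Definition 2.3 shows directly that $S$ and $S_{\rm weak}$ are of class $\Sigma^1_2$, because the optimal processes form coanalytic sets. The criterion gives much more.

**Theorem 4.1** *Let Assumption 2.1 hold and let $\mathcal A$ be Borel.*

(a) *The set $S$ is universally measurable. There is a universally measurable map that assigns to each $\xi\in S$ an overtaking optimal process in $\mathcal A(\xi)$.*

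(b) *If also Assumption 2.2 holds, then $S$ is a difference of two analytic sets, and $S_{\rm weak}$ is analytic.*

*Proof* We identify subsets of $\mathbb I$ with points of the compact space $2^{\mathbb I}$. In (5) and (8) it suffices to consider rational $T$, because these inequalities compare $J(w)$ with each member of a family of continuous functions. Let $C$ be the set of all $\xi$ at which the elimination is complete.

**Step 1.** *The maps $(\xi,a)\mapsto V(\xi,a,i;T)$ and $(\xi,a)\mapsto\Gamma_\xi(a)$ are universally measurable. Under Assumption 2.2 they are Borel.*

For $c\in\mathbb R$, the set $\{(\xi,a):V(\xi,a,i;T)<c\}$ is the image under $(z,a)\mapsto(\iota(z),a)$ of

$$\{(z,a):z\in O_i,\ g_z(T)<c\}\ \cap\bigcap_{j:\ \varepsilon_j=\varepsilon_i}\{(z,a):j\notin a\ \text{ or }\ z\notin O_j\}.$$

This is the intersection of an open and a closed set. Its image is analytic, and it is $\sigma$-compact if $Z$ is.

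Now consider the pairs $(\xi,f)\in\mathbb R^n\times[-\infty,\infty]^{\mathbb Q^+}$ for which there are $z$ and $N$ with

$$\iota(z)=\xi,\qquad g_z(T)\le f(T)+\varepsilon_i\quad\text{for all rational }T\ge N.$$

They form a continuous image of an $F_\sigma$ subset of $Z\times[-\infty,\infty]^{\mathbb Q^+}$. This set is again analytic, and $\sigma$-compact if $Z$ is. By Lemma 2.1, it contains $(\xi,V(\xi,a,i;\cdot))$ exactly when $i\in\Gamma_\xi(a)$. The claim follows by composition.

**Step 2.** *Proof of (a).* By Step 1 and induction, $\xi\mapsto a^\alpha(\xi)$ is universally measurable for every countable $\alpha$. Let $\mu$ be a Borel probability measure on $\mathbb R^n$, and enumerate $\mathbb I=\{i_1,i_2,\dots\}$. The numbers

$$\sum_k2^{-k}\mu\{\xi:i_k\in a^\alpha(\xi)\}$$

are nondecreasing in $\alpha$ and cannot increase strictly uncountably often. So there is a countable $\alpha$ with $a^\alpha=a^{\alpha+1}=a^\infty$ $\mu$-almost everywhere. Hence $C$ is $\mu$-measurable, and so is the map

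$$\xi\mapsto(V_i(T))_{i\in\mathbb I,\,T\in\mathbb Q^+}\qquad(\xi\in C).\tag{11}$$

Since $\mu$ was arbitrary, both are universally measurable.

Now regard the numbers $V_i(T)$ as free variables. The triples $(\xi,(V_i(T)),w)$ such that $w\in\mathcal A(\xi)$ and, for every $i$, (8) holds with some $N_i$, form a Borel set. By (F3), its projection onto the first two components is universally measurable and carries a universally measurable selection of $w$. We compose with (11) and apply Theorem 3.1(b). This proves (a).

From now on let Assumption 2.2 hold.

**Step 3.** *The set $C$ is coanalytic.* Indeed, $\xi\notin C$ if and only if $\Gamma_\xi(a)\subset a$ for some $a\ne\mathbb I$. By Step 1, this describes the projection of a Borel set.

**Step 4.** *On $C$, the order of the stages is determined by a Borel condition.* Call a total preorder $\preceq$ on $\mathbb I$, with strict part $\prec$, *consistent at $\xi$* if

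$$\{j:j\preceq i\}=\Gamma_\xi(\{j:j\prec i\})\quad\text{for all }i\in\mathbb I.\tag{12}$$

This is a Borel condition on $(\xi,\preceq)$. It is essential that we do not require $\preceq$ to be well-founded.

Let $\xi\in C$. Ordering the indices by their stages gives a consistent preorder. We claim that every consistent preorder satisfies

$$\{j:j\prec i\}=a^{\alpha(i)}\quad\text{for all }i\in\mathbb I.\tag{13}$$

We show by induction that each $a^\alpha$ is downward closed for $\preceq$. This is clear for $\alpha=0$ and at limit ordinals. Let $a=a^\alpha\ne\mathbb I$ be downward closed. For every $i\notin a$, totality gives $a\subset\{j:j\prec i\}$. By monotonicity and (12),

$$\Gamma_\xi(a)\subset\{j:j\preceq i\}\quad\text{for all }i\notin a.\tag{14}$$

Since the elimination is complete, $\Gamma_\xi(a)\setminus a$ is nonempty. By (14), each of its elements $i_0$ is a least element of $\mathbb I\setminus a$. Hence $\{j:j\prec i_0\}=a$, which is (13) for the indices of stage $\alpha$. By (12), the set $a^{\alpha+1}=\{j:j\preceq i_0\}$ is downward closed. This completes the induction.

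**Step 5.** *The set $S$ is a difference of analytic sets.* Let $H$ consist of all $(\xi,w,\preceq)$ such that $w\in\mathcal A(\xi)$, the preorder $\preceq$ is consistent at $\xi$, and for every $i$

$$J_T(w)\le V(\xi,\{j:j\prec i\},i;T)+2\varepsilon_i\quad\text{for all large rational }T.$$

The set $H$ is Borel, so its projection $E\subset\mathbb R^n$ is analytic. By Step 4 and Theorem 3.1(b),

$$S=E\cap C.\tag{15}$$

The assertion now follows from Step 3.

**Step 6.** *The set $S_{\rm weak}$ is analytic.* Call $z\in Z$ *dominated* if there are $z'\in Z$ and $k\ge1$ with $\iota(z')=\iota(z)$ and $g_{z'}\le g_z-1/k$ on $[k,\infty[$. The dominated points form a $\sigma$-compact set.

If $z$ is not dominated, then $w_z$ is weakly overtaking optimal, by Lemma 2.1. If $w$ is weakly overtaking optimal, then the point given by Lemma 2.1(ii) is not dominated. Thus $S_{\rm weak}$ is the image under $\iota$ of a Borel set. □

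When costs diverge, the role of the value function is played by differences of optimal costs. These are regular wherever they are defined on a Borel set.

**Corollary 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $S_0\subset S$ be Borel. For $\xi,\xi'\in S_0$ put $\Delta(\xi,\xi'):=\delta(w,w')$, where $w\in\mathcal A(\xi)$ and $w'\in\mathcal A(\xi')$ are overtaking optimal. Then $\Delta:S_0\times S_0\to[-\infty,\infty]$ is well defined and Borel.*

*Proof* The profiles of two overtaking optimal processes with the same initial state differ by a function tending to zero. So $\Delta$ is well defined. The optimal processes starting in $S_0$ form a projection of $H\cap\{\xi\in S_0\}$, hence an analytic set. Therefore the graph of $\Delta$ is analytic, and (F4) applies. □

## 5 Application to Resource Allocation Models

### 5.1 One Sector

We first apply the criterion to the model of [4, 5] without its state constraint:

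$$J_T=\int_0^Te^{-\rho t}(u-1)x\,dt,\qquad\dot x=ux,\qquad u\in[0,1],\qquad x(0)=\xi>0.$$

Here $0<\rho<1$ and $\nu=e^{-\kappa t}$ with $\kappa>p$, and all processes are admissible. The profiles depend weakly continuously on the process. So, for large $M$, the set $K=\{z\in Z_M:\iota(z)=\xi\}$ is a copy of $\mathcal A(\xi)$.

An open set meeting $K$ contains all processes in $K$ that agree with a given one up to some time $t_0$. Taking $u=1$ on $[t_0,T-1]$ and $u=0$ on $[T-1,T]$, we see that the value over this set is at most $-ce^{(1-\rho)T}$ for some $c>0$ and all large $T$. On the other hand, $e^{-t}x$ is positive and nonincreasing, so each single process satisfies

$$J_T=\int_0^Te^{(1-\rho)t}\,\frac{d}{dt}\big(e^{-t}x\big)\,dt=o\big(e^{(1-\rho)T}\big).$$

Thus $a=\{i:O_i\cap K=\emptyset\}$ satisfies $\Gamma_\xi(a)\subset a$. The elimination is incomplete, and no overtaking optimal process exists.

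### 5.2 Several Sectors

We now consider the models

$$J_T=\int_0^Te^{-t}\Big(d_0+\sum_{j=1}^mu_jd_j\Big)^{\!\top}x\,dt,\qquad\dot x=\Big(A_0+\sum_{j=1}^mu_jA_j\Big)x,\qquad u\in[0,1]^m.\tag{16}$$

The vectors $d_j$ are rational, and the matrices $A_j$ have nonnegative rational entries. We take $\nu=e^{-\kappa t}$ with $\kappa$ so large that every control gives a process.

**Theorem 5.1** *There are a model (16), with all processes admissible, and a polynomial map $\gamma:[0,1]^2\to[0,\infty[^n$ with the following properties.*

(a) *For any analytic sets $P_1,P_2\subset[0,1]$ there is $\sigma\in[0,1]$ with*

$$\{\tau\in[0,1]:\gamma(\sigma,\tau)\in S\}=P_1\setminus P_2.$$

*In particular, $S$ is neither analytic nor coanalytic.*

(b) *For every countable ordinal $\alpha$ there is $\xi\in S$ with $a^\alpha(\xi)\ne\mathbb I$.*

**Theorem 5.2** *There are a model (16), a rational vector $d_*$ and a polynomial map $\gamma:[0,1]^2\to[0,\infty[^n$ such that the following holds when admissibility is defined by the no-Ponzi condition*

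$$\liminf_{t\to\infty}e^{-t}d_*^\top x(t)\ge0.\tag{17}$$

(a) *For every $\Sigma^1_2$ set $P\subset[0,1]$ there is $\sigma$ with $\{\tau:\gamma(\sigma,\tau)\in S_{\rm weak}\}=P$.*

(b) *If ZFC is consistent, then it neither proves nor refutes that $S_{\rm weak}$ is universally measurable.*

(c) *The set $S$ is not a difference of two analytic sets.*

The proofs need two lemmas. The first provides a discrete system with states

$$\zeta=(b,e,\phi,\sigma,q)\in[0,1]^4\times[0,1]^4$$

and a parameter $\theta\in[0,1]^4$. Given a set $\mathcal R$ of triples $(\theta,\zeta,\zeta')$, a *run* for $(\sigma,\theta)$ is an infinite sequence with $\zeta_0=(1,0,0,\sigma,0)$ and $(\theta,\zeta_k,\zeta_{k+1})\in\mathcal R$ for all $k$.

**Lemma 5.1** *There is a finite union $\mathcal R\subset[0,1]^{20}$ of rational polytopes with the following properties. Every run satisfies $e_k\in\{0,1\}$ and $b_k=2^{-(e_1+\dots+e_k)}$. For every decreasing sequence of relatively open sets $G_l\subset[0,1]^4$, $l\ge1$, there is $\sigma\in[0,1]$ such that, for all $\theta$:*

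(i) *if $\theta\in G_l$, then some run has $\sum_ke_k\ge l$;*

(ii) *some run has $\sum_ke_k=\infty$ if and only if $\theta\in\bigcap_lG_l$.*

*Proof* We use the 17 letters $\lambda\in\{0,1\}^4\cup\{\#\}$ and give them distinct codes $n(\lambda)\in\{0,2,\dots,32\}$. A triple in $[0,1]^{20}$ belongs to $\mathcal R$ if, for some letter $\lambda$, we have $\sigma'=34\sigma-n(\lambda)$ and one of the following holds:

1. $\lambda\ne\#$ and $(b',e',\phi',q')=(b,0,\phi,2q-\lambda)$;
2. $\lambda\ne\#$ and $(b',e',\phi',q')=(b,0,0,0)$;
3. $\lambda=\#$ and $(b',e',\phi',q')=(b,0,1,\theta)$;
4. $\lambda=\#$, $\phi=1$ and $(b',e',\phi',q')=(b/2,1,1,\theta)$.

The assertions on $e_k$ and $b_k$ are clear. If $\sigma=\sum_{k\ge1}n(\lambda_k)34^{-k}$, then the requirement $\sigma'\in[0,1]$ forces every run to use the letters $\lambda_1,\lambda_2,\dots$ in this order.

A word $\lambda_1\dots\lambda_h$ without $\#$ names the closed dyadic cube $\sum_{i\le h}2^{-i}\lambda_i+2^{-h}[0,1]^4$. Starting from $q=\theta$, the whole word can be read by rule 1 exactly when $\theta$ lies in this cube. Hence, if the word stands between two letters $\#$, rule 4 can be used at the second one exactly in that case. Rules 2 and 3 are always available.

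Each $G_l$ is the union of the maximal closed dyadic cubes contained in it. These cubes have disjoint interiors, so a point lies in at most $2^4$ of them. List their names $W_1,W_2,\dots$, for all $l$ together and with multiplicity. Let $\sigma$ code the sequence $\#W_1\#W_2\#\dots$. If the list is finite, continue after the last $\#$ with the letter $(0,0,0,0)$ forever.

The largest value of $\sum_ke_k$ over all runs is then the number of listed cubes containing $\theta$. It lies between $L$ and $16L$, where $L\le\infty$ is the number of sets $G_l$ containing $\theta$. This gives (i) and (ii). □

The second lemma transfers runs to continuous time. We write $\theta=(\tau,\omega)$ with $\omega=(\omega_1,\omega_2,\omega_3)$. The first two components of $y\in\mathbb R^8$ are denoted by $y_b$ and $y_e$.

**Lemma 5.2** *Let $\Phi(t,s,\omega,y)$ be a rational polynomial of degree at most three. There are a model (16), a rational vector $d_*$ and a polynomial map $\gamma:[0,1]^2\to[0,\infty[^n$ with the following properties. Each process starting at $\gamma(\sigma,\tau)$ determines functions $\omega(t)$ and $y(t)$ of at most linear growth and a function $\varrho(t)$. They satisfy $e^{-t}d_*^\top x=-y_b$ and, up to a constant depending only on $(\sigma,\tau)$,*

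$$J_T=\Phi(T,\sin T,\omega(T),y(T))+\varrho(T).\tag{18}$$

*Call the process* exact *if $\varrho\equiv0$.*

(i) *If a process is not exact, then $\liminf_{T\to\infty}e^{-T}\varrho(T)>0$.*

(ii) *If it is exact, then $y\ge0$, and $\omega(t)$ equals a constant $\omega\in[0,1]^3$ for $t\ge1$. Moreover, there is a run for $(\sigma,(\tau,\omega))$ with $y=\zeta_k$ on $[2k\pi,(2k+1)\pi]$.*

(iii) *For every $\omega\in[0,1]^3$, every run for $(\sigma,(\tau,\omega))$ arises from an exact process for which $y_b$ is nonincreasing.*

*Proof* **Step 1.** *An auxiliary system.* We use the state variables $t,c,s,\tau,\omega,y,\bar y$ with

$$\dot t=1,\quad\dot c=-s,\quad\dot s=c,\quad\dot\tau=0,\quad\dot\omega=u^0,\quad\dot y=u^1-u^2,\quad\dot{\bar y}=u^3-u^4.$$

Initially $t=0$, $c=1$, $s=0$, $\omega=0$ and $y=\bar y=\zeta_0$. Thus $c=\cos t$ and $s=\sin t$. All control components, including those introduced below, range over $[0,1]$.

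Write $\mathcal R=\bigcup_{j=1}^N\{\ell_j\ge0\}$ with rational affine vector functions $\ell_j$. With further controls $v_0,\dots,v_N,v_*$, consider the componentwise inequalities

$$(1-t)u^0\ge0,\quad-su^1\ge0,\quad-su^2\ge0,\quad su^3\ge0,\quad su^4\ge0,\quad y\ge0,\tag{19}$$

$$v_0+\dots+v_N-1\ge0,\quad v_0(1+2c)\ge0,\quad v_j\,\ell_j(\theta,y,\bar y)\ge0\quad(1\le j\le N),\tag{20}$$

$$v_*(1-2c)\ge0,\quad\pm(1-v_*)(y-\bar y)\ge0.\tag{21}$$

Suppose that they hold almost everywhere. By (19), $\omega$ is constant for $t\ge1$, $y$ is constant on $[2k\pi,(2k+1)\pi]$, and $\bar y$ is constant on $[(2k+1)\pi,(2k+2)\pi]$. Where $c<-\frac12$, (20) forces $v_0=0$ and hence $(\theta,y,\bar y)\in\mathcal R$. Where $c>\frac12$, (21) forces $y=\bar y$. By continuity, these two relations hold at the odd and the even multiples of $\pi$, respectively. Therefore $\zeta_k:=y(2k\pi)$ is a run.

Conversely, let $\omega$ and a run be given. Put $u^0=\omega$ on $[0,1]$ and $u^0=0$ afterwards. Move $\bar y$ linearly from $\zeta_k$ to $\zeta_{k+1}$ during $2k\pi+[\frac\pi3,\frac{2\pi}3]$, and move $y$ in the same way during $2k\pi+[\frac{4\pi}3,\frac{5\pi}3]$. This is possible because $\pi/3>1$. The corresponding controls are zero at all other times.

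Where $c<-\frac12$, put $v_j=1$ for one $j$ with $\ell_j(\theta,\zeta_k,\zeta_{k+1})\ge0$. Elsewhere put $v_0=1$. The remaining controls among $v_0,\dots,v_N$ are zero. Put $v_*=0$ where $c>\frac12$ and $v_*=1$ elsewhere. Then (19)–(21) hold, and $y_b$ is nonincreasing. Moreover, all left-hand sides are bounded by an integer $L_0$ that does not depend on $\sigma$, $\theta$ or the run.

**Step 2.** *Removing the inequalities.* Denote the scalar left-hand sides of (19)–(21) by $h_1,h_2,\dots$. Add controls $\bar v_j$ and state variables

$$\dot\eta_j=h_j-L_0\bar v_j,\qquad\dot\varrho=\varrho+|\eta|^2,\qquad\eta(0)=0,\quad\varrho(0)=0.$$

Then $e^{-T}\varrho(T)=\int_0^Te^{-t}|\eta|^2dt$, which gives (i). If $\varrho\equiv0$, then $\eta\equiv0$, so $h_j\ge0$ almost everywhere, and (ii) follows from Step 1. For (iii), use the controls of Step 1 together with $\bar v_j=h_j/L_0$.

**Step 3.** *Passing to the form (16).* Collect all controls in a vector $u$. The right-hand sides for the variables other than $\varrho$ are affine in these variables for fixed $u$, and affine in $u$ for fixed variables. Let $X$ consist of $\varrho$ and of all monomials of degree at most three in the other variables. Then

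$$\dot X=\Big(\hat A_0+\sum_ju_j\hat A_j\Big)X$$

with rational matrices, and $\Phi+\varrho=l^\top X$ with a rational vector $l$. The vector $X(0)$ is nonnegative and polynomial in $(\sigma,\tau)$.

Split $\hat A_j=\hat A_j^+-\hat A_j^-$ entrywise into positive and negative parts. Put

$$A_j:=\begin{pmatrix}\hat A_j^+&\hat A_j^-\\ \hat A_j^-&\hat A_j^+\end{pmatrix},$$

and add the identity matrix for $j=0$. Let $x=(x^+,x^-)$ start at $\gamma(\sigma,\tau):=(X(0),0)$. Then $e^{-t}(x^+-x^-)=X$.

Define $d_j$ by $d_j^\top x:=l^\top\hat A_j(x^+-x^-)$. Then $J_T=l^\top X(T)-l^\top X(0)$, which is (18). Finally, $y_b$ is a component of $X$, which gives $d_*$. □

The constant in (18) does not affect optimality, and we omit it.

*Proof of Theorem 5.1* We apply Lemma 5.2 with

$$\Phi=y_b+\omega_1(1-3sy_e).$$

By (F2), the sets $P_1,P_2$ are projections of $G_\delta$ sets $H_1,H_2\subset[0,1]^2$. Put

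$$G:=\{\theta:\omega_1=0,\ (\tau,\omega_3)\in H_1\}\cup\{\theta:\omega_1=1,\ (\tau,\omega_3)\in H_2\}.$$

Write $G=\bigcap_lG_l$ with decreasing relatively open sets. We may assume $G_l\supset\{0<\omega_2<1/l\}$, since adding these sets does not change the intersection. Take $\sigma$ from Lemma 5.1 and fix $\tau$.

Every process starting at $\gamma(\sigma,\tau)$ is of one of four kinds.

1. It is not exact. Then $J_T\to+\infty$.
2. It is exact and $\sum_ke_k<\infty$. Then $sy_e\le0$ for large $t$, so $\liminf J_T\ge0$. Also $J_{2k\pi}\ge b_k\ge\inf_jb_j>0$.
3. It is exact, $\sum_ke_k=\infty$ and $\omega_1=0$. Then $J_T=y_b(T)\ge0$.
4. It is exact, $\sum_ke_k=\infty$ and $\omega_1=1$. Then $J_{2k\pi}\ge1$ for $k\ge1$, and $J_{2k\pi+\pi/2}\le-1$ for infinitely many $k$.

By Lemmas 5.1 and 5.2, the third kind occurs exactly when $\tau\in P_1$, and then it includes a process with $J_T\to0$. The fourth kind occurs exactly when $\tau\in P_2$.

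For every $l$, the choice $\omega_1=0$, $0<\omega_2<1/l$ gives a process with $\lim J_T\le2^{-l}$, by Lemma 5.1(i). An overtaking optimal process must therefore satisfy $\limsup J_T\le0$. So it is of the third kind, and $J_T\to0$. A process with $J_T\to0$ is overtaking optimal if and only if all competitors satisfy $\liminf J_T\ge0$, that is, if and only if the fourth kind does not occur. Hence $\gamma(\sigma,\tau)\in S$ exactly for $\tau\in P_1\setminus P_2$. The last assertion of (a) follows from (F1).

Suppose that (b) fails for some countable $\alpha$. Then (15) gives $S=E\cap\{\xi:a^\alpha(\xi)=\mathbb I\}$. The second set is Borel, by Step 1 in the proof of Theorem 4.1 and induction. So $S$ is analytic, contrary to (a). □

*Proof of Theorem 5.2* We apply Lemma 5.2 with

$$\Phi=\omega_2+\omega_1ts.$$

Let $Q\subset[0,1]^3$ be analytic, with all sections $Q_\tau=\{(\omega_1,\omega_2):(\tau,\omega_1,\omega_2)\in Q\}$ nonempty. Write $Q$ as the projection of a $G_\delta$ set $G=\bigcap_lG_l\subset[0,1]^4$, and take $\sigma$ from Lemma 5.1.

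For an exact process, (17) implies $b_k\to0$ and hence $\theta\in G$. Conversely, each $\theta\in G$ gives an exact process satisfying (17), by Lemma 5.2(iii). Thus the profiles of the exact admissible processes starting at $\gamma(\sigma,\tau)$ are precisely

$$J_T=\omega_2+\omega_1T\sin T\quad(T\ge1),\qquad(\omega_1,\omega_2)\in Q_\tau.\tag{22}$$

All other profiles tend to $+\infty$ exponentially. Those processes are not optimal in either sense, and they do not affect the optimality of an exact process.

For two profiles (22), the lower limit of the difference is $-\infty$ if $\omega_1\ne\omega_1'$, and it is $\omega_2-\omega_2'$ otherwise. Consequently, $\gamma(\sigma,\tau)\in S_{\rm weak}$ if and only if, for some $\omega_1$, the set

$$\{\omega_2:(\omega_1,\omega_2)\in Q_\tau\}\tag{23}$$

has a least element.

(a) Write $P=\{\tau:(\tau,\omega_1)\notin Q'\text{ for some }\omega_1\in[0,1]\}$ with $Q'\subset[0,1]^2$ analytic. Take

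$$Q:=\{\omega_2=1\}\cup\{(\tau,\omega_1)\in Q',\ \omega_2>0\}.$$

The set (23) equals $]0,1]$ if $(\tau,\omega_1)\in Q'$, and $\{1\}$ otherwise. This proves (a).

(b) The set $S_{\rm weak}$ is of class $\Sigma^1_2$, so it is universally measurable under the second hypothesis in (F5). If it is universally measurable, then by (a) every $\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable. This fails under the first hypothesis.

(c) For analytic sets $P_1,P_2\subset[0,1]$ take

$$Q:=\{\omega_1=0\}\cap\big(\{\omega_2=1\}\cup\{\tau\in P_1,\ \omega_2>0\}\cup\{\tau\in P_2,\ \omega_2=0\}\big).$$

The profiles (22) are then constant, and a least one exists exactly when $\tau\notin P_1\setminus P_2$. So the complement of every difference of analytic subsets of $[0,1]$ is a continuous preimage of $S$.

It remains to see that some such complement is not itself a difference. Let $\mathcal U\subset[0,1]^2$ be the preimage under $\gamma$ of the solvability set in Theorem 5.1. By Theorem 4.1(b), the set $\{\tau:(\tau,\tau)\in\mathcal U\}$ is a difference of analytic sets. Its complement differs from each section $\mathcal U_\sigma$ at the point $\sigma$. By Theorem 5.1(a), this complement is not a difference of analytic sets. □

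*Remark 5.1*

(a) Consider a condition that asks for an auxiliary object, such as a majorant, a multiplier or a verification function. If the object ranges over a Polish space and the required property is jointly Borel, then the condition defines an analytic set of initial states. By Theorem 5.1, no such condition characterizes the existence of overtaking optimal solutions for all models (16), and none characterizes their nonexistence.

(b) In the model of Theorem 5.2, no choice of density, exponent $1<p<\infty$, majorant or isoperimetric constraint in place of (17) reproduces the set $S_{\rm weak}$. Each such choice gives an analytic set, by Theorem 4.1(b).

## 6 Conclusions

For control-affine problems with continuous data, a compact convex control set and an integrand convex in the control, we have characterized the existence of overtaking optimal solutions without a majorant or a growth condition. Existence has two parts. The elimination must be complete, and the resulting benchmarks must be attainable together. In the weighted Sobolev setting these parts give the coanalytic and the analytic set in (15), and Theorem 5.1 shows that this description cannot be lowered.

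The criterion is not a finite test, and by Theorem 5.1(b) its length has no countable bound, even within one model. Sufficient conditions such as those of [1–4, 8–11] therefore keep their practical role. Our examples have many sectors and use initial states on a two-dimensional surface. We have not determined the least dimension in which these phenomena occur.

## References

1. Balder, E.J.: An existence result for optimal economic growth problems. J. Math. Anal. Appl. **95**, 195–213 (1983)
2. Dmitruk, A.V., Kuz'kina, N.V.: Existence theorem in the optimal control problem on an infinite time interval. Math. Notes **78**, 466–480 (2005)
3. Besov, K.O.: On Balder's existence theorem for infinite-horizon optimal control problems. arXiv:1705.00888 (2017)
4. Lykina, V.: An existence theorem for a class of infinite horizon optimal control problems. J. Optim. Theory Appl. **169**, 50–73 (2016)
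5. Lykina, V., Pickenhain, S., Wagner, M.: On a resource allocation model with infinite horizon. Appl. Math. Comput. **204**, 595–601 (2008)
6. von Weizsäcker, C.C.: Existence of optimal programs of accumulation for an infinite time horizon. Rev. Econ. Stud. **32**, 85–104 (1965)
7. Gale, D.: On optimal development in a multi-sector economy. Rev. Econ. Stud. **34**, 1–18 (1967)
8. Brock, W.A., Haurie, A.: On existence of overtaking optimal trajectories over an infinite time horizon. Math. Oper. Res. **1**, 337–346 (1976)
9. Leizarowitz, A.: Infinite horizon autonomous systems with unbounded cost. Appl. Math. Optim. **13**, 19–43 (1985)
10. Carlson, D.A., Haurie, A.B., Leizarowitz, A.: Infinite Horizon Optimal Control, 2nd edn. Springer, Berlin (1991)
11. Zaslavski, A.J.: Turnpike Properties in the Calculus of Variations and Optimal Control. Springer, New York (2006)
12. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
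13. Solecki, S.: Covering analytic sets by families of closed sets. J. Symb. Log. **59**, 1022–1031 (1994)
14. Moschovakis, Y.N.: Elementary Induction on Abstract Structures. North-Holland, Amsterdam (1974)
15. Blackwell, D., Freedman, D., Orkin, M.: The optimal reward operator in dynamic programming. Ann. Probab. **2**, 926–941 (1974)
16. Maitra, A.P., Sudderth, W.D.: Discrete Gambling and Stochastic Games. Springer, New York (1996)
17. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. **132**, 113–128 (1994)
18. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
19. Martin, D.A., Solovay, R.M.: Internal Cohen extensions. Ann. Math. Log. **2**, 143–178 (1970)
20. Ioffe, A.D.: On lower semicontinuity of integral functionals. I. SIAM J. Control Optim. **15**, 521–538 (1977)
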